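\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propsn}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\C}{\mathcal{C}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\unu}{\underline{\nu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eop}{\hfill$\square$}

\title{Cooperate at a Price: Sharp Stability Bounds for Coalitions in Symmetric Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finitely many identical agents share links whose rewards are non-negative and fall with congestion. They may form coalitions at a communication cost, and the coalitions then play a non-cooperative game. Sultana and Kavitha showed that every partition can be unstable, even when a deviating group expects the worst rearrangement of its opponents and the worst Nash equilibrium (NE). We determine how unstable such a system can be, measured by the least subsidy that makes some partition stable. Mixed NEs are admitted, since pure ones need not exist.

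Let $W$ be the largest achievable total reward. For every number of agents and every communication cost we prove: a) on parallel links with convex per-user reward and concave non-decreasing total reward, a subsidy of $W/8$ suffices; it stabilizes a partition into equal groups and at most one smaller group, and only the smaller group is paid; b) for any common set of routes, if one extra user divides the reward of a link by at most $R$, then $\frac{R-1}{R+1}W$ suffices; c) both constants are best possible, and without these assumptions the subsidy can approach $W$ on just two links. The main step is an equilibrium selection theorem for two coalitions of unequal size.
\end{abstract}

\section{Introduction}

Users of a congested system can gain by choosing their routes jointly. A group spreads its members so that they avoid each other, but it pays for the coordination and still competes with outsiders. What it earns depends on how the outsiders are organized and on which equilibrium is played. The basic question is whether the users can settle into groups that no new group wishes to break.

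Sultana and Kavitha \cite{SK} formulated this question as a partition form game with a communication cost. In their model a new coalition blocks only if it gains under every rearrangement of the others and every resulting NE. They found that even this cautious rule can leave no partition stable. This happens with equally divided link rewards and free communication, in the regime that they regard as realistic. They also observed numerically that costlier communication can restore stability. These findings do not say whether the failure is slight or severe, or what the users should do when it occurs. Their instability results also assume that each partition has a pure NE.

With divisible traffic, size is no advantage. On parallel links with convex latencies, a larger coalition sends at least as much flow on every link and does no better per unit of flow \cite{ORS,Wan}. Likewise, a common-pool resource with divisible effort has a non-empty core under pessimistic expectations \cite{FY}. For indivisible users, much of the literature fixes the coalitions and studies the existence or efficiency of equilibria \cite{HTW,FKS,TT,HKP}. Cooperative models of routing appear in \cite{BPJ,BO}, where outsiders act in the worst possible way regardless of their own interest, and in \cite{CS}, in partition function form. We know of no earlier sharp bound on instability when users are indivisible and outsiders must play an equilibrium.

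We give such bounds. Our measure is the cost of stability of Bachrach et al.\ \cite{CoS}, the least outside payment that makes some partition stable. Throughout, players are identical, utility is transferable, rewards are non-negative and non-increasing in the load, and NEs may be mixed.

Our main result concerns parallel links that are \emph{regular}: the reward per user is convex in the load, and the total reward of the link is concave and non-decreasing. Equal division is one example. Here \emph{one eighth of the optimal total reward always suffices, whatever the communication cost, and no smaller fraction does}. The partition to be stabilized consists of groups of one common size and at most one leftover group. The common size does not increase as communication becomes dearer.

The difficulty lies with coalitions that hold a majority. Their opponents cannot match them in size, and some equilibria give them nearly $4/3$ of their proportional share. We show that another equilibrium always holds them to $9/8$. It is found by forcing the larger side to put at least as much expected load on every link as the smaller side. If the constrained solution is not a true equilibrium, it can be converted into a pure equilibrium with the same guarantee.

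We also treat arbitrary routes and rewards. If one more user can divide a link's reward by at most $R$, the worst-case fraction is exactly $(R-1)/(R+1)$. With no such bound it is $1$, already for two parallel links. So a link on which collisions destroy reward can make a congestion game as unstable as a majority game.

\section{Problem description and Preliminaries}

There are $N\ge2$ players and $M$ links. Each player picks a \emph{route} from a common family of non-empty sets of links, and receives the sum of the rewards of the links on it. The links are \emph{parallel} if the routes are exactly the single links, as in \cite{SK}. Link $a$ gives $\mu_a(n)$ to each of its $n$ users, where
\[
\mu_a(1)\ge\mu_a(2)\ge\dots\ge\mu_a(N)\ge0 .
\]
Its \emph{throughput} is $w_a(n)=n\mu_a(n)$, with $w_a(0)=0$. Terms of the form $0\cdot\mu_a(0)$ are zero. We write $W$ for the maximum of the total throughput over all choices of routes.

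\subsection*{Worth of a coalition}

A partition $\P$ of the players defines a finite game among its coalitions. Each coalition assigns routes to its members and maximizes their expected total reward. Coalitions may randomize, independently of one another. A partition together with an NE $\phi$ of this game is a \emph{P-NE pair}. If $\nu^{0,\P}_\C(\phi)$ is the expected reward of $\C\in\P$, its \emph{worth} is
\[
\nu^{\P}_\C(\phi)=\nu^{0,\P}_\C(\phi)-(|\C|-1)\beta ,
\]
where $\beta\ge0$ is the cost per communication. The set of NEs does not depend on $\beta$.

Admitting mixed NEs is a departure from \cite{SK}, and it is needed for the worth to be always defined. For example, take two parallel links with $\mu(n)=1/n$ and coalitions of sizes $3$ and $1$. The triple's only best response puts two members on the single player's link and one on the other. The single player then switches, so there is no pure NE.

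\subsection*{Regular links}

\begin{defn}
A link is \emph{regular} if $\mu_a$ is convex and $w_a$ is concave and non-decreasing.
\end{defn}

The equi-divisible rewards $c/n$ of \cite{SK} are regular. So are
\[
n^{-\gamma},\qquad \frac1{n+c},\qquad \frac{1-(1-p)^n}{n},\qquad \frac{\log(1+cn)}{n}
\]
for $\gamma,p\in[0,1]$ and $c\ge0$, and all non-negative combinations of these. Different links may have different forms.

Some proofs use loads above $N$. We extend the throughput of a regular link linearly with its last slope. Then $\mu_a(n)=B+A/n$ for $n\ge N-1$, with $A,B\ge0$, so the extension is still non-increasing and regular.

\section{Partition form Games and the Cost of Stability}

The \emph{pessimal anticipated worth} $\unu_\C$ of a coalition is the minimum of $\nu^\P_\C(\phi)$ over all P-NE pairs with $\C\in\P$. Players are identical, so for $|\C|=k$ it has the form
\[
\unu_\C=\unu^0_k-(k-1)\beta .
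\]
For a pay-off vector $\psi\in\mathbb{R}_+^N$ put $\psi(\C)=\sum_{i\in\C}\psi_i$. As in \cite{SK}, a coalition $\C\notin\P$ \emph{blocks} if $\psi(\C)<\unu_\C$. The next definition adapts the one in \cite{CoS}.

\begin{defn}
Subsidies $s_\C\ge0$, $\C\in\P$, \emph{stabilize} the P-NE pair $(\P,\phi)$ if some $\psi\in\mathbb{R}^N_+$ satisfies
\[
\psi(\C)=\nu^\P_\C(\phi)+s_\C\quad\text{for all }\C\in\P
\]
and is blocked by no coalition. The \emph{cost of stability} $\Delta(\beta)$ is the least total subsidy that stabilizes some P-NE pair.
\end{defn}

The minima above exist by compactness. Thus $\Delta(\beta)=0$ exactly when a stable partition exists. All our lower bounds use a standard averaging argument.

\begin{lemma}\label{lem_lower}
For every $k$, $\ \Delta(\beta)\ge\frac Nk\,\unu^0_k-W-N\beta$.
\end{lemma}

\noindent{\bf Proof:} A vector $\psi$ as in the definition has $\psi(\C)\ge\unu_\C$ for all $\C$, including $\C\in\P$. Averaging over the coalitions of size $k$ gives $\sum_i\psi_i\ge\frac Nk\unu^0_k-N\beta$. The worths in any P-NE pair sum to at most $W$. \eop

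\subsection*{Notations}

Given a size $k\le N$, we write
\[
N=qk+r,\qquad 0\le r<k,\qquad \rho=r/k .
\]
The partition $[k^q,r]$ has $q$ groups of size $k$ and, if $r>0$, one \emph{leftover} group of size $r$. In $[k^q,1^r]$ the leftover players act alone. We write $t^+=\max\{t,0\}$. Proofs not given in the text are in the Appendix.

\section{Influence of communication cost}

One family of $N$ equilibria, chosen without reference to $\beta$, serves all communication costs. The idea of filling the population with groups of the best per-head size, and compensating those left over, comes from the theory of clubs and large games \cite{Pauly,Wooders}.

\begin{propsn}\label{prop_beta}
For each $j\le N$ fix a P-NE pair $(\P_j,\phi_j)$ whose largest coalitions have size $j$. Let $u_j$ be the least expected reward among these largest coalitions. Given $\beta$, let $k$ maximize $(u_j+\beta)/j$. Then $(\P_k,\phi_k)$ is stabilized by subsidies satisfying
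\begin{equation}\label{eq_subsidy}
s_\C\le\Big(\frac{|\C|}{k}\,u_k-\nu^{0,\P_k}_\C(\phi_k)\Big)^+ .
\end{equation}
In particular, coalitions of size $k$ receive nothing. Further, $k$ does not increase when $\beta$ increases.
\end{propsn}

\noindent{\bf Proof:} Put $z=(u_k+\beta)/k-\beta$. Comparison with $j=1$ gives $z\ge u_1\ge0$. Pay each member of $\C\in\P_k$ the larger of $z$ and $\nu^{\P_k}_\C(\phi_k)/|\C|$. A coalition of size $j$ anticipates at most $u_j-(j-1)\beta\le jz$, so it does not block. The subsidy to $\C$ is the positive part of
\[
|\C|z-\nu^{\P_k}_\C(\phi_k)=\frac{|\C|}{k}u_k-\nu^{0,\P_k}_\C(\phi_k)-\Big(1-\frac{|\C|}k\Big)\beta .
\]
Since $|\C|\le k$, this gives \eqref{eq_subsidy}. Finally, let $k'$ be a maximizer at $\beta'>\beta$. Adding the two optimality inequalities gives $(\beta'-\beta)(1/k'-1/k)\ge0$, so $k'\le k$. \eop

\medskip
It remains to find, for each $k$, an equilibrium in which the leftover players do nearly as well per head as a full group.

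\section{Nearly Stable Partitions}

\subsection{Regular parallel links}

The first tool is that a leftover group can imitate a full one.

\begin{lemma}\label{lem_imitate}
Let the links be parallel and regular, and let $r>0$. Consider an NE of $[k^q,r]$ in which the $q$ full groups use the same mixed strategy. Let $X^1,\dots,X^{q+1}$ be independent load vectors drawn from this strategy. Then the expected reward $v$ of the leftover group satisfies
\[
v\ge\frac{\rho}{q+1}\sum_a\E\,w_a\big(X^1_a+\dots+X^{q+1}_a\big).
\]
\end{lemma}

\noindent{\bf Proof:} Put $S=X^1+\dots+X^{q+1}$. The leftover group can draw $X^{q+1}$ and keep a uniformly random $r$ of its $k$ link choices. The load of link $a$ is then at most $S_a$. This deviation therefore earns at least $\rho\sum_a\E[X^{q+1}_a\mu_a(S_a)]$. By symmetry, $\E[X^{q+1}_a\mu_a(S_a)]=\E\,w_a(S_a)/(q+1)$. \eop

\medskip
This will suffice for $q\ge2$. For $q=1$ the equilibrium has to be chosen with care. Take $k$ links with reward $2/n$ and $l$ links with reward $1/n$. Let a coalition of size $k$ put one member on each link of the first kind, and a coalition of size $l$ put one on each link of the second kind. This is an NE. For $k=l+1$ large, it gives the first coalition almost $4/3$ of its proportional share $kW/N$. The next theorem shows that a more even NE always exists.

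\begin{thm}\label{thm_two}
Let the links be parallel and regular. Consider a partition into two coalitions of sizes $k>l\ge1$. It has an NE whose expected rewards, $u$ for the larger coalition and $v$ for the smaller, satisfy
\begin{equation}\label{eq_two}
v\ge\frac{l}{2k}\,(u+v).
\end{equation}
Hence $\unu^0_k\le\big(1-\frac{l}{2k}\big)W$. \eop
\end{thm}

We can now prove the main result.

\begin{thm}\label{thm_main}
Let the links be parallel and regular.

\noindent i) For every $\beta\ge0$ there is a size $k$, non-increasing in $\beta$, such that $[k^q,r]$ with a suitable NE is stabilized by paying only the leftover group. The payment is at most $\sigma_kW$, where
\[
\sigma_k=\frac{\rho(1-\rho)}2\ \text{ if }q=1,\quad
\sigma_k=\frac{\rho}{q(q+1+\rho)}\ \text{ if }q\ge2 .
\]
In particular, $\Delta(\beta)\le W/8$.

\noindent ii) For every $k$, $\ \unu^0_k\le\frac98\cdot\frac kN\,W$.
\end{thm}

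\noindent{\bf Proof:} For each $k$ we choose an NE of $[k^q,r]$ in which all full groups have the same reward $u$. Let $v$ be the reward of the leftover group, with $v=0$ if $r=0$. Then $qu+v\le W$. We claim that the choice can be made so that
\begin{equation}\label{eq_gap}
\rho u-v\le\sigma_kW .
\end{equation}

If $q=1$ and $r>0$, take the NE of Theorem~\ref{thm_two}. Then
\[
\rho u-v=\rho(u+v)-(1+\rho)v\le\frac{\rho(1-\rho)}2(u+v).
\]

Otherwise take an NE in which the full groups use the same mixed strategy. One exists because every finite game has an NE invariant under its symmetries \cite{Nash}. If $r=0$, both sides of \eqref{eq_gap} vanish. If $r>0$, removing the leftover group can only raise the rewards of the others. Thus
\[
qu\le\sum_a\E\,w_a(X^1_a+\dots+X^q_a).
\]
Since $w_a$ is non-decreasing, Lemma~\ref{lem_imitate} gives $v\ge\rho qu/(q+1)$. Therefore
\[
\rho u-v\le\frac{\rho u}{q+1},\qquad W\ge qu+v\ge\frac{q(q+1+\rho)}{q+1}\,u ,
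\]
and \eqref{eq_gap} follows.

In every case $\sigma_k\le1/8$. Proposition~\ref{prop_beta} now gives (i). For (ii), note that
\[
\frac Nk\,\unu^0_k\le(q+\rho)u=(qu+v)+(\rho u-v)\le\frac98W .
\]
\eop

\medskip
\noindent{\bf Remarks:} (1) Let $\beta=0$ and let the grand coalition share $W$ equally. By (ii), no group blocks if leaving costs it one ninth of its reward.

(2) If the selected size $k$ divides $N$, the partition is stable without any subsidy.

(3) We have $\sigma_k\le\min\{1/8,\,1/(q(q+2))\}$, and $q$ does not decrease with $\beta$. So this guarantee can only improve as communication becomes dearer, in line with the numerical observation in \cite{SK}. We do not claim that $\Delta(\beta)$ itself is monotone.

\subsection{General routes and rewards}

We say that the links have \emph{drop at most} $R\ge1$ if $\mu_a(n)\le R\,\mu_a(n+1)$ for all $a$ and all $1\le n<N$.

\begin{thm}\label{thm_general}
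For any common family of routes and any $\beta\ge0$:

\noindent i) $\Delta(\beta)\le W$;

\noindent ii) if the links have drop at most $R$, then $\Delta(\beta)\le\frac{R-1}{R+1}W$;

\noindent iii) if the links are parallel and their throughputs are non-decreasing, then $\Delta(\beta)\le\frac MNW$.

\noindent In each case a partition of the form $[k^q,1^r]$ can be stabilized within the bound. \eop
\end{thm}

\noindent{\bf Remarks:} (1) Part (i) is the packing argument used in \cite[Theorem 3.6]{CoS} for anonymous superadditive games. Parts (ii) and (iii) trace the instability to indivisibility. Relative to $W$, it vanishes when one user has little effect on a link or, under (iii), when users far outnumber links.

(2) Non-decreasing throughput implies drop at most $2$. It therefore gives $\Delta(\beta)\le W/3$ for any family of routes.

(3) The proof works with any NE of $[k^q,1^r]$. So Theorem~\ref{thm_general} also holds if only pure NEs are admitted and each partition has one, as assumed in \cite{SK}.

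\section{Worst-Case Examples}

\begin{thm}\label{thm_tight}
\noindent i) For all $k>l\ge1$, the bound on $\unu^0_k$ in Theorem~\ref{thm_two} is attained by $k$ parallel links with $\mu(n)=1/n$. If $k=2l$, this instance has $\unu^0_k=\frac98\cdot\frac kNW$ and $\Delta(0)=W/8$.

\noindent ii) Fix any $\beta\ge0$. The supremum of $\Delta(\beta)/W$, over all $N$ and all instances with $W>0$ in each class, is as follows.
\begin{center}
\begin{tabular}{llc}
\hline
Routes & Links & Supremum\\
\hline
parallel & regular & $1/8$\\
arbitrary & non-decreasing throughput & $1/3$\\
arbitrary & drop at most $R$ & $\frac{R-1}{R+1}$\\
two parallel & arbitrary & $1$\\
\hline
\end{tabular}
\end{center}
\eop
\end{thm}

\noindent{\bf Remarks:} (1) The smallest extremal instance has three players and two links with reward $1/n$. Any pair secures $3/2$ by covering both links. Satisfying all three pairs takes $9/4$, while only $2$ is available. Adding a third link of negligible value gives a limited-resources scenario of the kind described in \cite{SK}. In the limit, that scenario is thus the worst case over all regular parallel links.

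(2) The last three rows come from a different effect. A larger coalition suffers more from congesting a default route, so it is more willing to collide on a valuable one. This makes its claim to the valuable route credible. A slim majority then takes that route in every NE, however the others are organized.

\section*{Conclusions}

Congestion games among identical players may have no stable partition, but with mixed NEs and pessimal anticipation the worst-case shortfall can be determined exactly. On regular parallel links it is one eighth of the optimal reward, at every communication cost. Equal groups with one subsidized leftover group achieve this bound. For general routes the shortfall is governed by the effect of one user on one link.

Two cases are not settled. The proof of the bound $1/8$ uses convexity of the rewards, which fails for capacity-limited links such as $\mu(n)=\min\{1,T/n\}$. It also uses mixed NEs. For parallel links with merely non-decreasing throughput we prove only the bound $\min\{1/3,M/N\}$. The same holds for regular parallel links when only pure NEs are admitted and each partition has one.

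\section{Appendix}

We first collect some facts about one regular link, and drop its index. A coalition with $i$ members on the link, facing $j$ other users, earns $f(i,j)=i\mu(i+j)$ there. Put $\delta(n)=\mu(n)-\mu(n+1)$. The gain from adding a member is
\begin{equation}\label{eq_D}
\begin{aligned}
D(i,j)&=f(i+1,j)-f(i,j)\\
&=\mu(i+j+1)-i\,\delta(i+j),
\end{aligned}
\end{equation}
where the last term is zero if $i=0$. We extend $D(i,\cdot)$ to real arguments by linear interpolation, and set $D(-1,\cdot)=\infty$. If two coalitions add members in turn, the successive gains are
\[
b(2j+1)=D(j,j),\qquad b(2j+2)=D(j,j+1)\qquad(j\ge0).
\]
We set $b(0)=\infty$.

\begin{lemma}\label{lem_link}
For a regular link and integers $i,j\ge0$:

\noindent a) $D(i+1,j)\le D(i,j)$ and $D(i+1,j)\le D(i,j+1)$.

\noindent b) The sequence $b$ is non-increasing. Also $b(n)\le\mu(n)$ for $n\ge1$, and $\mu(n)\le2b(n+1)$ for odd $n$.

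\noindent c) If $i>j$, then $D(i,y)\le D(j,x)$ for all $x\in[i,i+1]$ and $y\in[j,j+1]$.
\end{lemma}

\noindent{\bf Proof:} (a) The function $f(i,j)=w(i+j)-j\mu(i+j)$ is concave in $i$, which is the first inequality. The second follows from \eqref{eq_D} and $\delta\ge0$.

(b) By (a), $b(2j+3)\le b(2j+2)$. Expanding the definitions and using concavity of $w$,
\begin{multline*}
b(2j+2)-b(2j+1)\\=\tfrac12w(2j+2)-w(2j+1)+\tfrac12w(2j)\le0 .
\end{multline*}
The bound $b(n)\le\mu(n)$ is clear from \eqref{eq_D}. For $n=2j+1$,
\[
b(n+1)=\tfrac12w(n+1)-j\mu(n)\ge\tfrac12w(n)-j\mu(n)=\tfrac12\mu(n).
\]

(c) It suffices to treat integer $x$ and $y$. Let $n=i+j\ge1$. By \eqref{eq_D},
\begin{align*}
D(i,j)&=\mu(n+1)-i\,\delta(n),\\
D(i,j+1)&=\mu(n+1)-(i+1)\,\delta(n+1),\\
D(j,i)&=\mu(n+1)-j\,\delta(n),\\
D(j,i+1)&=\mu(n+1)-(j+1)\,\delta(n+1).
\end{align*}
We have $i\ge j+1$ and, by convexity, $\delta(n)\ge\delta(n+1)\ge0$. So the first quantity is at most the third and the fourth, and the second is at most the fourth. Finally, (a) gives $D(i,j+1)\le D(j+1,i)\le D(j,i)$. \eop

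\medskip
\underline{\textbf{Proof of Theorem \ref{thm_two}:}}

\textbf{Step 1: rounded strategies.} For real $t\ge0$ let $\langle t\rangle=\lfloor t+\xi\rfloor$, with $\xi$ uniform on $[0,1)$. This is the random rounding of $t$ with mean $t$.

Let $x\in\mathbb{R}^M_+$ have sum $k$. The polytope of vectors with sum $k$ and $a$-th coordinate in $[\lfloor x_a\rfloor,\lceil x_a\rceil]$ has integer vertices and contains $x$. So the larger coalition has a mixed strategy whose load on each link $a$ is distributed as $\langle x_a\rangle$. We identify $x$ with one such strategy. We do the same for the smaller coalition and vectors $y$ with sum $l$.

Define $F_a(s,t)=\E f_a(\langle s\rangle,\langle t\rangle)$, with independent roundings. The rewards at $(x,y)$ are $\sum_aF_a(x_a,y_a)$ and $\sum_aF_a(y_a,x_a)$. The function $F_a$ is continuous. By Lemma~\ref{lem_link}(a) it is concave and piecewise linear in $s\ge0$. Its set of supergradients in $s$ is the interval
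\[
I_a(s,t)=\big[D_a(\lfloor s\rfloor,t),\ D_a(\lceil s\rceil-1,t)\big].
\]
Consequently $(x,y)$ is an NE whenever there are reals $\kappa,\lambda$ with
\begin{equation}\label{eq_NE}
\kappa\in I_a(x_a,y_a),\quad \lambda\in I_a(y_a,x_a)\quad\text{for all }a .
\end{equation}
Indeed, a pure deviation $x'$ then gains at most $\kappa\sum_a(x'_a-x_a)=0$, and similarly for $y'$.

\textbf{Step 2: a constrained fixed point.} Let
\[
K=\Big\{(x,y):\ x\ge y\ge0,\ \sum_ax_a=k,\ \sum_ay_a=l\Big\},
\]
with inequalities taken coordinatewise. This is a non-empty polytope. Following Rosen's treatment of coupled constraints \cite{Rosen}, map $(x,y)\in K$ to the set of maximizers over $(x',y')\in K$ of
\[
\sum_a\big[F_a(x'_a,y_a)+F_a(y'_a,x_a)\big].
\]
The map has non-empty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(x,y)$.

This point maximizes a concave piecewise linear function over $K$. Linear programming duality gives multipliers $\kappa,\lambda$ for the two sums, and $\eta_a\ge0$ for the constraints $x'_a\ge y'_a$, such that
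\begin{equation}\label{eq_KKT}
\kappa-\eta_a\in I_a(x_a,y_a),\qquad \lambda+\eta_a\in I_a(y_a,x_a),
\end{equation}
and $\eta_a=0$ whenever $x_a>y_a$.

\textbf{Step 3: the case $\kappa\le\lambda$.} If $x_a>y_a$, then \eqref{eq_KKT} is \eqref{eq_NE} for link $a$. If $x_a=y_a$, the two intervals coincide. They contain $[\kappa-\eta_a,\lambda+\eta_a]$, and hence both $\kappa$ and $\lambda$. So $(x,y)$ is an NE.

Let $X$ and $Y$ be its random load vectors, and let $X'$ be an independent copy of $X$. Since $x_a\ge y_a$, the load $X'_a$ stochastically dominates $Y_a$. Lemma~\ref{lem_imitate} with $q=1$ gives
\[
v\ge\frac l{2k}\sum_a\E\,w_a(X_a+X'_a)\ge\frac l{2k}\sum_a\E\,w_a(X_a+Y_a).
\]
The last sum is $u+v$, which proves \eqref{eq_two}.

\textbf{Step 4: the case $\kappa>\lambda$.} Now $(x,y)$ need not be an NE, and we use it to build a pure one. Put $\theta=(\kappa+\lambda)/2$ and $m_a=\lceil x_a\rceil+\lfloor y_a\rfloor$. We claim that for every $a$,
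\begin{equation}\label{eq_m}
\lceil x_a\rceil-\lfloor y_a\rfloor\le1,\qquad b_a(m_a)\ge\theta\ge b_a(m_a+1).
\end{equation}

Suppose $x_a>y_a$. Let $i=\lceil x_a\rceil-1$ and $j=\lfloor y_a\rfloor$, so that $i\ge j$. Since $\eta_a=0$, \eqref{eq_KKT} gives
\[
D_a(i,y_a)\ge\kappa>\theta>\lambda\ge D_a(j,x_a).
\]
By Lemma~\ref{lem_link}(c) this forces $i=j$, and so $m_a=2j+1$. Both $D_a(j,y_a)$ and $D_a(j,x_a)$ lie between $b_a(2j+2)$ and $b_a(2j+1)$. This proves \eqref{eq_m} for such a link.

Suppose $x_a=y_a$. The interval $I_a(x_a,x_a)$ contains both numbers in \eqref{eq_KKT}, and hence their midpoint $\theta$. If $x_a$ is an integer $j$, then $m_a=2j$ and the interval is $[b_a(2j+1),b_a(2j)]$. If $j<x_a<j+1$, then $m_a=2j+1$, and $\theta=D_a(j,x_a)$ lies between $b_a(2j+2)$ and $b_a(2j+1)$. The claim follows.

The first part of \eqref{eq_m} gives $\lceil m_a/2\rceil=\lceil x_a\rceil$ and $\lfloor m_a/2\rfloor=\lfloor y_a\rfloor$. Therefore
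\begin{equation}\label{eq_halves}
\sum_a\lceil m_a/2\rceil\ge k,\qquad \sum_a\lfloor m_a/2\rfloor\le l .
\end{equation}

\textbf{Step 5: correcting the total load.} Call an integer vector $n\ge0$ \emph{level} if $\min_ab_a(n_a)\ge\max_ab_a(n_a+1)$. By \eqref{eq_m}, the vector $m$ is level. Each $b_a$ is non-increasing. So a level vector stays level if we add a unit at a link attaining the maximum. A non-zero level vector also stays level if we remove a unit at a link attaining the minimum.

Hence there is a level vector $n$ with sum $N=k+l$ such that $n\ge m$ or $n\le m$. In both cases
\begin{equation}\label{eq_floor}
\sum_a\lfloor n_a/2\rfloor\le l .
\end{equation}
For $n\le m$ this follows from the second inequality in \eqref{eq_halves}. For $n\ge m$ it follows from the first, because $\sum_a\lfloor n_a/2\rfloor=N-\sum_a\lceil n_a/2\rceil$.

\textbf{Step 6: the pure equilibrium.} Let $h=l-\sum_a\lfloor n_a/2\rfloor$, which is non-negative by \eqref{eq_floor}. Exactly $k-l+2h$ links have odd load $n_a$. Give each coalition $\lfloor n_a/2\rfloor$ places on every link. Among the odd links choose $h$ with the largest $\mu_a(n_a)$, and give their remaining places to the smaller coalition. Give the other $k-l+h$ remaining places to the larger one. The coalitions now have $k$ and $l$ places.

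Put $\tau=\max_ab_a(n_a+1)$. If a coalition has $i$ places on link $a$ and its opponent has $j$, then $i+j=n_a$ and $|i-j|\le1$. The second inequality of Lemma~\ref{lem_link}(a) gives
\[
D_a(i,j)\le b_a(n_a+1)\le\tau\le b_a(n_a)\le D_a(i-1,j).
\]
So \eqref{eq_NE} holds for this profile with both multipliers equal to $\tau$, and the profile is an NE.

By Lemma~\ref{lem_link}(b), every place earns $\mu_a(n_a)\ge b_a(n_a)\ge\tau$. Thus $v\ge l\tau$. By the same lemma, a place on an odd link earns at most $2\tau$. In the difference $u-v$ the evenly shared places cancel. The $h$ extra places of the smaller coalition earn at least as much as any $h$ extra places of the larger one. Hence
\[
u-v\le2\tau(k-l)\le\frac{2(k-l)}{l}\,v ,
\]
which is \eqref{eq_two}.

In both cases $\unu^0_k\le u\le(1-\frac l{2k})(u+v)\le(1-\frac l{2k})W$. \eop

\medskip
\underline{\textbf{Proof of Theorem \ref{thm_general}:}}
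For each $k$ take any NE of $[k^q,1^r]$. Let $\C$ be a group of size $k$ with the least reward $u$. Let $v_1,\dots,v_r$ be the rewards of the leftover players. By Proposition~\ref{prop_beta}, it suffices to bound
\[
s=\sum_{i=1}^r(u/k-v_i)^+
\]
for every $k$.

\textbf{Part (i):} We have $s\le ru/k\le u\le W$.

\textbf{Part (ii):} Fix a leftover player $i$. On link $a$, let $X_a$ be the load of $\C$, let $J_a\in\{0,1\}$ be the load of $i$, and let $Z_a$ be the load of everyone else. Put $\pi_a=\E\,\mu_a(X_a+Z_a+1)$.

Player $i$ can draw an independent copy of the strategy of $\C$ and follow the route of a uniformly random member. So $kv_i\ge\sum_a\E[X_a]\pi_a$. The variables $X_a$ and $Z_a$ are independent, and $\mu_a$ is non-increasing. Chebyshev's association inequality, applied conditionally on $Z_a$, gives
\begin{equation}\label{eq_cheb}
\E[X_a\mu_a(X_a+Z_a+1)]\le\E[X_a]\,\pi_a .
\end{equation}
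The bound on the drop now gives
\[
u=\sum_a\E[X_a\mu_a(X_a+Z_a+J_a)]\le R\sum_a\E[X_a]\pi_a\le Rk\,v_i .
\]
Thus $s\le\frac{(R-1)ru}{Rk}$ and $W\ge qu+\frac{ru}{Rk}$. Since $r\le qk$,
\begin{equation}\label{eq_R}
s\le\frac{(R-1)r}{Rqk+r}\,W\le\frac{R-1}{R+1}\,W .
\end{equation}

\textbf{Part (iii):} Here player $i$ can move to any link, so $v_i\ge\pi_a$ for all $a$. For $1\le x\le n<N$, non-decreasing throughput gives
\[
x\mu_a(n)\le x\tfrac{n+1}{n}\mu_a(n+1)\le(x+1)\mu_a(n+1).
\]
With \eqref{eq_cheb} this yields $u\le\sum_a(\E[X_a]+1)\pi_a\le(k+M)v_i$. So the first inequality of \eqref{eq_R} holds with $1+M/k$ in place of $R$. Its right side is then at most $MW/N$. \eop

\medskip
\underline{\textbf{Proof of Theorem \ref{thm_tight}:}}

\textbf{Part (i):} Here $N=k+l$ and $W=k$. A coalition of size $k$ can put one member on each link. Against any outsider loads $y_a$ it earns
\[
\sum_a\frac1{1+y_a}\ge\sum_a\Big(1-\frac{y_a}2\Big)=k-\frac l2 .
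\]
So it earns at least $(1-\frac l{2k})W$ in every NE of every partition containing it. This matches Theorem~\ref{thm_two}. For $k=2l$ we get $\frac Nk\unu^0_k=\frac98W$. Lemma~\ref{lem_lower} and Theorem~\ref{thm_main} then give $\Delta(0)=W/8$.

\textbf{Part (ii):} The upper bounds are Theorems~\ref{thm_main} and \ref{thm_general}. Multiplying all rewards by a large constant preserves each class and makes the term $N\beta$ in Lemma~\ref{lem_lower} negligible. So it suffices to find instances in which $(\frac Nk\unu^0_k-W)/W$ approaches the stated value. Part (i) does this for the first row. The case $R=1$ is trivial. One construction handles the rest.

\emph{The instance.} Let $N$ be large, and put
\[
k=\lceil N/2+\sqrt N\rceil,\qquad l=N-k,\qquad \epsilon=N^{-4}.
\]
We use one of two settings: $m=k$ with $R>1$ fixed, or $m=1$ with $R=N^2$. The links are:
\begin{itemize}
\item $a_1,\dots,a_m$, with $\mu(1)=R$ and $\mu(n)=1$ for $n\ge2$;
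\item $e_1,\dots,e_m$, with $\mu(n)=\epsilon(2N-n)$;
\item $a_0$, with constant reward $1-\epsilon k$.
\end{itemize}
For $0\le p\le m$, route $p$ consists of $a_p$ and all $e_{p'}$ with $p'\ne p$.

For large $N$ all links have drop at most $R$. If $R=2$, all throughputs are non-decreasing. If $m=1$, the links $a_0$ and $e_1$ always have the same users and can be merged, which leaves two parallel links.

Let $n_p$ players use route $p$, and put $T=\epsilon\sum_{p\ge1}(N+n_p)$. Route $0$ pays $1-\epsilon k+T$. Route $p\ge1$ pays that amount plus $(R-1)\one\{n_p=1\}-\epsilon(l+n_p)$. Consider a coalition of size $s$ with $x_p$ members on route $p$. Up to a term that does not depend on its own choice, its reward is $\sum_{p\ge1}g_p$, where
\[
g_p=x_p\big[(R-1)\one\{n_p=1\}+\epsilon(s-l-n_p)\big].
\]
Moving members between route $p$ and route $0$ changes no term of this sum other than $g_p$.

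Fix a coalition $\C$ of size $k$, any partition containing it, and any NE. We show that, with probability one, each route $p\ge1$ carries one member of $\C$ and nobody else. Call such a route \emph{contested} if some outsider uses it with positive probability.

\emph{The outsiders.} An outside coalition has $s\le l$. It never puts two or more members on a route $p\ge1$, since then $g_p<0$. With one member there, $g_p\le R\,\one\{n_p=1\}-\epsilon$. So if it uses $p$ with positive probability, then with probability at least $\epsilon/R$ no other coalition uses $p$.

This has two consequences. First, $\C$ leaves each contested route empty with positive probability. Second, let $t_j$ be the probability that outside coalition $j$ uses $p$, and let $y_p=\sum_jt_j$ be the expected number of outsiders on $p$. If $t_i>0$, then
\[
\epsilon/R\le\prod_{j\ne i}(1-t_j)\le\exp(1-y_p).
\]
Hence, for large $N$, every $p\ge1$ has $y_p\le1+6\ln N<k-l-1$.

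\emph{The majority.} Let $Q_p$ be the probability that no outsider uses $p$. If $\C$ puts $x$ members on $p$, the expected value of its $g_p$ is
\[
G_p(x)=\epsilon x(k-l-x-y_p)+(R-1)Q_p\one\{x=1\}.
\]
Thus $G_p(1)>0$, and
\begin{equation}\label{eq_G}
G_p(x)-G_p(x-1)<G_p(1)\quad\text{for }x\ge2 .
\end{equation}
On an uncontested route $Q_p=1$. Since $R-1>\epsilon N^2$ for large $N$, we then have $G_p(1)>G_p(x)$ for all $x\ge2$. So $\C$ never puts two or more members on such a route.

Suppose that $\C$ leaves some route $p\ge1$ empty with positive probability. Among these routes choose $p$ with the largest $G_p(1)$. Take a pure strategy in the support of $\C$ with $x_p=0$. It has no member on route $0$, because moving that member to $p$ would gain $G_p(1)>0$. Since $k\ge m$, it has $x_{p'}\ge2$ for some $p'\ge1$.

Then $p'$ is contested, so $\C$ also leaves $p'$ empty with positive probability. By the choice of $p$, we have $G_{p'}(1)\le G_p(1)$. By \eqref{eq_G}, moving one member from $p'$ to $p$ is strictly profitable, a contradiction.

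So $\C$ always uses every route $p\ge1$. Therefore no route is contested, and $\C$ has exactly one member on each.

\emph{The ratio.} These $m$ members earn at least $R$ each. The other members of $\C$ earn at least $1$ each, because $T\ge\epsilon N$. Hence $\unu^0_k\ge k+m(R-1)$. In any profile $NT\le2\epsilon N^3\le1$, so $W\le N+m(R-1)+1$. For large $N$ it follows that
\[
\frac{\frac Nk\unu^0_k-W}{W}\ \ge\ \frac{m(R-1)\,l/k-1}{N+m(R-1)+1}.
\]
Let $N\to\infty$. For $m=k$ and fixed $R$, the right side tends to $(R-1)/(R+1)$. This gives the third row and, with $R=2$, the second. For $m=1$ and $R=N^2$ it tends to $1$, which gives the fourth. \eop

\end{document}
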